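# Competitive Charging Station Pricing: A Welfare Guarantee for All Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider price competition among any number of charging stations, each run by a separate operator. Plug-in electric vehicles (PEVs) weigh prices, fixed travel costs and waiting times, share a common value of waiting time, and may decline to charge. Such markets can lack pure pricing equilibria, and randomized prices waste surplus in queues. We prove that the expected welfare of every mixed Nash equilibrium is at least one tenth of the largest profit that the stations could earn with exclusive territories. The road network and the PEV population are arbitrary, and the delay functions need only be continuous and nondecreasing. Operators may have independent private costs and capacities. Without a price cap, the price of anarchy is therefore at most $10$ for identical PEVs. It is at most $10e$ for log-concave values, and for PEVs that differ only in a uniformly distributed location on a segment or convex planar region. The factor $1/10$ cannot be raised above $1-1/e$. For coarse correlated equilibria, no constant fraction of the territorial profit is guaranteed, even with identical M/M/1 stations.

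## I. Introduction

Charging a vehicle takes long enough for queues to matter. Yuan, Huang and Zhang [1] modeled this by a two-stage game in which two M/G/k stations on a road post prices and PEVs then choose between them. They gave sufficient conditions for a pure pricing equilibrium, and named larger numbers of stations and road networks as future work.

A general theory cannot rest on pure equilibria. These can fail to exist because of linear travel costs [2], and separately because of nonlinear delays [3], [7]. Mixed equilibria exist under mild conditions, but they bring a new source of loss. A station that happens to be cheap attracts PEVs until its queue cancels the discount, and the time spent in that queue benefits nobody. Two questions follow.

- Can competition destroy almost all the surplus of a charging market?
- Does the answer worsen with more stations, a more complicated road network, or steeper queues?

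Some loss is unavoidable, since even a single station may price most of its customers out. We therefore compare competition with a *territorial benchmark*: the best total profit when each station receives an exclusive set of PEVs and charges them one fee. This is at least the profit of a cartel of all stations.

The contributions are as follows.

- *General guarantee:* With one station per operator, every mixed equilibrium has expected welfare at least $1/10$ of the benchmark (Theorem 1). Independent private information and a common cap on fees are allowed.
- *Price of anarchy:* Without a cap, the benchmark is within a factor $e$ of optimal welfare for log-concave values, and for the uniform line and plane geometries of [1] with an option not to charge. This gives a constant price of anarchy for any number of M/G/k stations at any load (Theorem 2).
- *Limits:* A mixed equilibrium with two stations can lose nearly a $1/e$ fraction of the surplus (Theorem 3). A coarse correlated equilibrium with many stations can lose nearly all of it (Theorem 4).

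Section II reviews earlier work and Section III defines the game. Sections IV and V treat its two stages, Section VI gives the negative results, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Pricing with congestion

The closest work is by Acemoglu and Ozdaglar [3]. For identical users and convex delays, they showed that pure equilibria attain at least $2\sqrt2-2$ of the optimal surplus, and $5/6$ if delays vanish at zero load. They also proved that mixed equilibria exist. As we recall it, their working-paper version leaves the expected efficiency of mixed equilibria open.

The bounds for elastic demand in [4], [5] and the analysis of investment in [6] also concern pure equilibria of undifferentiated services. If demand is inelastic and efficiency is measured by total cost, the loss is unbounded already for two affine links [7]. We therefore measure surplus, as in [3]. That rationing by waiting dissipates surplus is a classical observation [14].

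### B. Heterogeneous customers and proof methods

Caragiannis et al. [8] study pure price equilibria with heterogeneous buyers and no congestion. Bhattacharya and Makiranta [9] study heterogeneous choice under congestion without strategic pricing.

We borrow two devices from the smoothness method [10], [11]: integrating deviations over a range of prices, and resampling types. Deviations that depend on the equilibrium distribution were used for auctions by Feldman et al. [12]. One component of Theorem 4 uses the fact that Bertrand competition has profitable coarse correlated equilibria [13].

### C. Summary

We know of no earlier constant welfare bound for mixed pricing equilibria with general delays, even for identical users. The new step is to split each queue at its median load, conditional on the station's own price. Waiting below the median is bounded by the station's profit. Waiting above it is bounded by PEV surplus, using the independence of the operators.

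## III. Problem Formulation and Game Model

There are $n$ stations and a continuum of PEVs of finite total mass $\Lambda$. PEV $\theta$ has value $v_j(\theta)$ for charging at station $j$, net of travel cost. The values are integrable, and their joint distribution is arbitrary. Any road network with fixed travel costs is thus covered. Formally, $\theta$ consists of a value vector and an independent uniform label, so PEVs with equal values can be split. We write $|A|$ for the mass of a set $A$.

Station $j$ has a continuous nondecreasing function $q_j:[0,\infty)\to[0,\infty]$ with $q_j(0)<\infty$. Here $q_j(x)$ is the electricity cost plus the waiting cost per PEV at load $x$. The M/G/k formula of [1] is an example, with $q_j=\infty$ at and above capacity.

The station passes on the electricity cost and adds a service fee $p_j$, where $0\le p_j\le\bar p$. We allow $\bar p=\infty$.

### A. PEV Station Selection Game in Stage II

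- Players: the PEVs.
- Strategies: one of the stations, or option $0$ of not charging.
- Payoffs: $v_j(\theta)-y_j$, where $x_j$ is the load of station $j$ and $y_j=p_j+q_j(x_j)$ is its *full price*. We set $v_0=y_0=0$.

In a selection equilibrium, almost every PEV obtains
$$u(\theta)=\max_{0\le j\le n}\,\bigl(v_j(\theta)-y_j\bigr).$$
Such an equilibrium exists by the usual potential argument [15]. We fix any rule that selects one, with loads measurable in the fees.

### B. Charging Station Pricing Game in Stage I

- Players: the $n$ stations. Station $j$ privately knows its type $q_j$. Types are independent, and each has finitely many possible values.
- Strategies: a distribution of fees for each type. Stations randomize independently.
- Payoffs: the profit $p_jx_j$.

Let $\pi_j(q_j)$ be the expected profit of station $j$ given its type. A profile is a *mixed equilibrium* if no type can earn more than $\pi_j(q_j)$ with any fixed fee. Complete information is the case of one type per station.

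A mixed equilibrium exists if the $q_j$ are strictly increasing where finite and either $\bar p$ or the values are bounded. Indeed, revealed preference gives
$$\sum_j(x_j-x_j')\bigl(q_j(x_j)-q_j(x_j')\bigr)\le\Lambda\|p-p'\|_1 .$$
Loads are then unique and continuous in the fees, and Glicksberg's theorem for continuous games on compact sets applies [16]. The bounds below do not need these extra conditions.

### C. Welfare and benchmarks

Expected welfare is $W=U+\Pi$, where
$$U=\mathbb E\int u\,d\theta,\qquad \Pi=\mathbb E\sum_jp_jx_j .$$
Optimal welfare is
$$\mathrm{OPT}=\mathbb E\sup_{A_1,\dots,A_n\text{ disjoint}}\ \sum_j\int_{A_j}\bigl(v_j-q_j(|A_j|)\bigr)\,d\theta .$$

**Definition 1.** A *territory plan* for a type profile $q$ consists of disjoint sets $T_j$ and feasible fees $w_j$ such that $v_j-q_j(|T_j|)\ge w_j$ on $T_j$. Let $M(q)$ be the supremum of $\sum_jw_j|T_j|$ over all plans, and let $M=\mathbb E\,M(q)$.

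Every selection equilibrium yields a territory plan. Hence $M$ is at least the best profit of a fully informed cartel.

## IV. PEV Station Selection Game in Stage II

We need two lower bounds on the load of a deviating station. Primes denote quantities after the deviation. The first bound says that a station can turn waiting cost into a fee by serving fewer PEVs.

**Lemma 1.** Suppose station $j$ changes its fee to $r$. If $z\le x_j$ and $r+q_j(z)<y_j$, then $x_j'\ge z$.

Attracting new PEVs is harder. When a few of them leave a rival, its queue may collapse and the rest may stay. To measure this effect, for $\xi\in[1/2,1]$ and a PEV at station $k$, put
$$d_\xi(\theta)=q_k(x_k)-q_k(\xi x_k).$$
Put $d_\xi=0$ for PEVs that do not charge, and define
$$g_\xi=\max\{3u,\ \tfrac32d_\xi\}.$$

**Lemma 2.** Suppose station $i$ changes its type to $\tilde q_i$ and its fee to $r<w$. Let $T$ be a set on which $v_i-\tilde q_i(|T|)\ge w$. Then
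$$x_i'\ge\int_{1/2}^1\bigl|\{\theta\in T:\ g_\xi(\theta)<w-r\}\bigr|\,d\xi .$$

Appendix A proves both lemmas. The right side of Lemma 2 involves only the outcome before the deviation. We can therefore add the bounds for different stations over disjoint territories.

## V. Charging Station Pricing Game in Stage I

**Theorem 1.** In the game of Section III, every mixed equilibrium satisfies
$$W\ge M/10 .$$

Lemma 2 shows that a station can profit from its territory unless the PEVs there already have a large surplus or stand in queues that collapse easily. In a pure equilibrium with complete information, Lemma 1 lets the owner of such a queue convert it into profit. In a mixed equilibrium the owner does not know how long the queue will be, and no single fee need capture a constant share of its expectation. The next lemma handles the part that the owner cannot capture.

**Lemma 3.** Let $B_1,\dots,B_n$ be independent events. Let $F$ be an event with $\Pr(F\cap B_j)\ge\frac12\Pr(B_j)$ for every $j$. Then
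$$\Pr(F\cup B_1\cup\dots\cup B_n)\le5\Pr(F).$$

Appendix B proves Lemma 3 and Theorem 1. We next compare $W$ with the optimum.

**Theorem 2.** Let $\bar p=\infty$. Every mixed equilibrium satisfies the following bounds.

1. If all PEVs have the same value vector, then $\mathrm{OPT}\le10W$.
2. If the value vector has a log-concave distribution, then $\mathrm{OPT}\le10eW$.
3. Suppose PEV locations $z$ are uniform on a segment or on a compact convex planar region containing the station locations $a_j$. If $v_j=R_j-\kappa\|z-a_j\|_2$ for constants $R_j$ and $\kappa>0$, then $\mathrm{OPT}\le10eW$.
4. If all values are at most $V$ and $\mathrm{OPT}>0$, then $W>0$ and $\mathrm{OPT}\le10W\bigl(1+\ln(\Lambda V/W)\bigr)$.

Appendix C contains the proof. Part 4 applies to every road network with bounded values. Its logarithm is needed even for one uncongested station. If the mass with value at least $w$ is $1/w$ for $1\le w\le V$, then the fee $V$ is optimal and gives $W=1$, while $\mathrm{OPT}=1+\ln V$.

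## VI. Limits of the Guarantee

Both results in this section have complete information and no cap. The first shows that the pure-equilibrium bound $2\sqrt2-2\approx0.83$ of [3] fails for mixed equilibria.

**Theorem 3.** For every $\delta>0$, there is a market with identical PEVs, one M/M/1 station and one uncongested station that has a mixed equilibrium with
$$W\le(1-1/e+\delta)\,M,\qquad M=\mathrm{OPT}.$$

A *coarse correlated equilibrium* is a joint distribution of fees under which no station gains by always posting one fixed fee. These distributions describe the long-run outcomes of no-regret play.

**Theorem 4.** For infinitely many $n$, there is a market with $n$ identical M/M/1 stations and a coarse correlated equilibrium with
$$W=O\bigl(M/\sqrt{\log n}\bigr).$$

Appendices D and E give the constructions. Smoothness bounds extend automatically to coarse correlated equilibria [10], [11], so no bound of that kind can yield Theorem 1.

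## VII. Conclusion

Independently operated stations always generate expected welfare of at least a constant fraction of the territorial benchmark. The constant does not depend on their number, their locations or their queues. We have not determined its best value, which lies between $1/10$ and $1-1/e$. Operators with several stations, and congestion on shared roads, are outside the present model.

## Appendix A: Proofs of Lemmas 1 and 2

Compare the selection equilibria before and after a deviation. For $b\ge0$, let
$$S=\{k\ge1:\ y_k-y_k'>b\}.$$
After the deviation, every option outside $S$ pays at most $u+b$. Hence every PEV with $u'>u+b$ chooses a station in $S$. This includes all PEVs that used $S$ before. So for any set $A$ of PEVs that did not use $S$ before and have $u'>u+b$,
$$\sum_{k\in S}x_k'\ \ge\ \sum_{k\in S}x_k+|A|. \tag{1}$$
A non-deviating station $k\in S$ satisfies $q_k(x_k')<q_k(x_k)-b$, and therefore $x_k'<x_k$.

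*Proof of Lemma 1.* Suppose $x_j'<z$, and take $b=0$. Then $y_j'\le r+q_j(z)<y_j$, so $j\in S$. Every station in $S$ loses load, which contradicts (1). ∎

*Proof of Lemma 2.* The claim is immediate if $x_i'\ge|T|$. Otherwise $y_i'\le r+\tilde q_i(|T|)$, so $u'\ge w-r$ on $T$.

Take $b=\frac23(w-r)$. Let $A$ consist of the PEVs in $T$ that have $3u<w-r$ and did not use $S$ before. They satisfy $u'>u+b$. Thus (1) gives
$$x_i'\ge|A|+x_i\mathbf 1_{\{i\in S\}}+\sum_{k\in S\setminus\{i\}}(x_k-x_k'). \tag{2}$$
Split the integral in the lemma according to each PEV's original choice.

- PEVs that did not use $S$ contribute at most $|A|$.
- If $i\in S$, its users contribute at most $x_i$.
- For a user of $k\in S\setminus\{i\}$, the inequality $g_\xi<w-r$ implies $q_k(\xi x_k)>q_k(x_k)-b>q_k(x_k')$. Hence $\xi>x_k'/x_k$, and the users of $k$ contribute at most $x_k-x_k'$.

These bounds sum to the right side of (2). ∎

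## Appendix B: Proofs of Lemma 3 and Theorem 1

### A. Proof of Lemma 3

Let $B=\bigcup_jB_j$. The event $F'=F\cap B$ also satisfies the hypothesis. It suffices to prove $\Pr(B)\le5\eta$ for $\eta=\Pr(F')$, and we may assume $\eta<1/5$.

Put $b_j=\Pr(B_j)\le2\eta$, and discard the events with $b_j=0$. The variables $(\mathbf 1_{B_j}-b_j)/\sqrt{b_j(1-b_j)}$ are orthonormal. Bessel's inequality applied to $\mathbf 1_{F'}-\eta$ gives
$$\sum_j\frac{b_j}{1-b_j}\le h:=\frac{\eta(1-\eta)}{(1/2-\eta)^2}.$$
Since $1-b\ge e^{-b/(1-b)}$, independence yields
$$\Pr(B)\le1-e^{-h}\le\frac{2h}{2+h}=\frac{4\eta(1-\eta)}{1-2\eta+2\eta^2}\le5\eta .$$
The last step uses $10\eta^2-6\eta+1>0$. ∎

### B. Waiting below the median

Fix a mixed equilibrium. The pairs $\omega_j=(q_j,p_j)$ are independent. Let $m_j=m_j(\omega_j)$ be the smallest conditional median of $x_j$ given $\omega_j$. Given $\omega_j$, each of the events $x_j\ge m_j$ and $x_j\le m_j$ has probability at least $1/2$. In particular, $q_j(m_j)<\infty$.

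Fix $\omega_j$, a load $z\ge0$, and a feasible fee $r<q_j(m_j)-q_j(z)$. Whenever $x_j\ge m_j$, Lemma 1 shows that posting $r$ instead of $p_j$ sells at least $z$. The rivals' pairs are independent of $\omega_j$, so the equilibrium condition gives $rz/2\le\pi_j(q_j)$. Hence
$$z\,\min\bigl\{\bar p,\ (q_j(m_j)-q_j(z))_+\bigr\}\le2\pi_j(q_j)\qquad\text{for all }z\ge0. \tag{3}$$

### C. Waiting above the median

Define
$$\hat u(\theta)=\max\Bigl\{u(\theta),\ \max_{j\ge1}\bigl(v_j(\theta)-p_j-q_j(m_j)\bigr)\Bigr\}.$$
Fix $\theta$ and $s>0$. Let
$$F=\{u(\theta)>s\},\qquad B_j=\{v_j(\theta)-p_j-q_j(m_j)>s\}.$$
The event $B_j$ depends only on $\omega_j$, so the $B_j$ are independent. If $B_j$ occurs and $x_j\le m_j$, then $F$ occurs. Lemma 3 therefore gives
$$\Pr(\hat u(\theta)>s)\le5\Pr(u(\theta)>s).$$
Integrating over $s$ and $\theta$,
$$\mathbb E\int\hat u\,d\theta\le5U. \tag{4}$$

### D. Combining the bounds

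A PEV that uses station $j$ has $q_j(x_j)\le v_j-p_j$, so $q_j(x_j)-q_j(m_j)\le\hat u$. It follows that
$$d_\xi\le\hat u+\bigl(q_j(m_j)-q_j(\xi x_j)\bigr)_+ .$$
Together with $u\le\hat u$, this gives
$$\min\{g_\xi,\bar p\}\le\tfrac32\Bigl(u+\hat u+\min\bigl\{\bar p,(q_j(m_j)-q_j(\xi x_j))_+\bigr\}\Bigr).$$
For a PEV that does not charge, $g_\xi=0$. By (3) with $z=\xi x_j$, the last minimum integrates to at most $2\pi_j(q_j)/\xi$ over the users of $j$. Thus in every realization,
$$\int_{1/2}^1\!\int\min\{g_\xi,\bar p\}\,d\theta\,d\xi\ \le\ Z:=\tfrac34\int(u+\hat u)\,d\theta+3\ln2\sum_j\pi_j(q_j). \tag{5}$$
By (4), $\mathbb EZ\le\frac92U+(3\ln2)\Pi$.

Now fix a possible type profile $\tilde q$ and a territory plan $(T_i,w_i)$ for it. Ignore stations with $w_i=0$. Let $x_i'(r)$ be the load of station $i$ when $\omega_i$ is replaced by $(\tilde q_i,r)$. Since $w_i\le\bar p$,
$$\int_{w_i/10}^{w_i}\mathbf 1_{\{g_\xi<w_i-r\}}\,dr=\bigl(\tfrac9{10}w_i-g_\xi\bigr)_+\ge\tfrac9{10}w_i-\min\{g_\xi,\bar p\}.$$
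Integrate Lemma 2 over $r$ and sum over $i$. The territories are disjoint, so (5) gives
$$\sum_i\int_{w_i/10}^{w_i}x_i'(r)\,dr\ \ge\ \tfrac9{20}\sum_iw_i|T_i|-Z. \tag{6}$$

By independence of types, the equilibrium condition for type $\tilde q_i$ reads $\mathbb E\,x_i'(r)\le\pi_i(\tilde q_i)/r$. Take expectations in (6), and then the supremum over plans:
$$\tfrac9{20}M(\tilde q)\le\ln10\sum_i\pi_i(\tilde q_i)+\tfrac92U+(3\ln2)\Pi .$$
Average over $\tilde q$. Since $\ln80<9/2$,
$$\tfrac9{20}M\le\tfrac92U+(\ln80)\,\Pi\le\tfrac92W .$$
This proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Fix a type profile and an assignment $(A_j)$ with loads $x_j$ and finite costs. Define
$$S_j(w)=\bigl|\{\theta\in A_j:\ v_j-q_j(x_j)\ge w\}\bigr|,\qquad\rho_j=\sup_{w\ge0}wS_j(w).$$
The welfare of the assignment is at most $\sum_j\int_0^\infty S_j$. Because $q_j$ is nondecreasing, the sets defining $S_j(w_j)$ form a territory plan for any fees $w_j$. Hence $\sum_j\rho_j\le M(q)$.

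*Part 1.* Each $S_j$ has a single step, so $\int S_j=\rho_j$. Thus $\mathrm{OPT}\le M$, and Theorem 1 applies. The reverse inequality $M\le\mathrm{OPT}$ holds in every market.

*Part 4.* We have $\sum_jS_j(w)\le\min\{\Lambda,M(q)/w\}$, and this sum vanishes for $w>V$. Let
$$\phi(m)=\int_0^V\min\{\Lambda,m/w\}\,dw.$$
This function is concave and nondecreasing, with $\phi(0)=0$. So
$$\mathrm{OPT}\le\phi(M)\le\phi(10W)\le10\phi(W).$$
Finally, $\phi(W)=W(1+\ln(\Lambda V/W))$ because $W\le\Lambda V$.

*Reduction for Parts 2 and 3.* If two populations can be coupled so that values differ by at most $\delta$, then their values of $M$, and of $\mathrm{OPT}$, differ by at most $\Lambda\delta$. To prove $\mathrm{OPT}\le eM$ we may therefore perturb the values.

In Part 2, add independent uniform noise from a small cube, which preserves log-concavity. In Part 3, thicken a segment to a thin rectangle and make the station locations distinct. All differences $v_j-v_k$ with $j\ne k$, including $k=0$, are then atomless.

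Delete the options with zero load. By Kantorovich duality [17], there are constants $\psi_j$ such that assigning each PEV to a maximizer of $v_j-\psi_j$ produces the given loads and maximizes total value subject to them. We may assume that $(A_j)$ has this form. It remains to show $\int S_j\le e\rho_j$.

*Part 2.* We use two standard facts [18]. Log-concavity is preserved by restriction to convex sets and by linear maps. Also, a real log-concave variable $X$ satisfies $\Pr(X\ge\mathbb EX)\ge1/e$.

The set $A_j$ is a polyhedron in value space. If $S_j(0)>0$, let $X$ be $v_j-q_j(x_j)$, conditioned on $A_j$ and on being nonnegative. Then $X$ is log-concave, and
$$\rho_j\ge\mathbb EX\cdot S_j(\mathbb EX)\ge\frac{S_j(0)\,\mathbb EX}{e}=\frac1e\int_0^\infty S_j .$$

*Part 3.* Moving a PEV straight toward $a_j$ raises $v_j$ at least as much as it raises any other value. Hence $A_j$ is star-shaped about $a_j$.

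Put $m=R_j-q_j(x_j)$. We may assume $m>0$. Let $F(s)=S_j((1-s)m)$, which is the mass of $A_j$ within distance $sm/\kappa$ of $a_j$. For $0\le s<1$,
$$mF(s)\le\frac{\rho_j}{1-s}.$$
For $s\ge2/3$, star-shapedness gives $F(s)\le(3s/2)^2F(2/3)$, so $mF(s)\le\frac{27}4s^2\rho_j$. Therefore
$$\int_0^\infty S_j=m\int_0^1F\le\Bigl(\ln3+\frac{19}{12}\Bigr)\rho_j\le e\rho_j .$$

In both parts $\mathrm{OPT}\le eM$, and Theorem 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\Lambda=1$ and $v_1=v_2=1$, and let PEVs charge when indifferent. Put $a=1/e$ and fix a small $\eta>0$. Let $Y\in[a,1]$ satisfy
$$\Pr(Y\ge t)=(1-\eta)a/t\qquad(a<t\le1).$$
Then $\mathbb EY=a+(1-\eta)a$.

Station 1 has the M/M/1 waiting cost $q_1(x)=\varepsilon x/(1-x)$. Station 2 will have a constant cost. If station 1 posts $p$ and station 2 has full price $y\le1$, then station 1 has load $s(y-p)$, where $s(d)=d_+/(d_++\varepsilon)$. Station 2 serves the rest.

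Let $p^*$ maximize $f(p)=p\,\mathbb E\,s(Y-p)$. For $p\ge a$ we have $f(p)\le(1-\eta)a$. For $p<a$ we have $f(p)\to p$ as $\varepsilon\to0$. Hence $(1-\eta)a<p^*<a$ for small $\varepsilon$.

Set $q_2\equiv c:=p^*-\varepsilon>0$. Let station 1 post $p^*$, and let station 2 post $Y-c$. Station 1 is best responding by construction. At any full price $y\in[p^*,1]$, station 2 earns
$$(y-c)\bigl(1-s(y-p^*)\bigr)=\varepsilon .$$
It earns less at lower full prices and nothing at higher ones. So this is a mixed equilibrium, with
$$W=1-\mathbb EY+f(p^*)+\varepsilon\le1-\frac{1-\eta}{e}+\varepsilon .$$
On the other hand, $M=\mathrm{OPT}\ge\max_x x(1-q_1(x))$, which tends to $1$ as $\varepsilon\to0$. Choose $\eta$ small, and then $\varepsilon$ small. ∎

## Appendix E: Proof of Theorem 4

### A. The market

Fix $K\ge4$, and put $m_\ell=2^\ell K$ for $1\le\ell\le K$. Take a tree whose root has level 1 and whose level-$\ell$ nodes have $m_\ell$ children. The leaves, at level $K+1$, are the stations. Let $N_\ell$ be the number of leaves below a level-$\ell$ node, with $N_{K+1}=1$. Then $n=N_1$ and $\log n=\Theta(K^2)$.

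Every station has $q(x)=\eta x/(1-x)$, where $\eta$ is chosen last. Put $\varepsilon=1/(nm_K)$. Each PEV has one positive value for a set of *acceptable* stations, and value $-1$ for all others.

- Each node of level $\ell\le K$ has a group of mass $\gamma_\ell$ and value $m_\ell$, which accepts the stations below that node. Let $G_\ell$ be the total mass of the groups at or below one level-$\ell$ node. Starting from $G_{K+1}=0$, define $\gamma_\ell=N_{\ell+1}+\varepsilon-G_{\ell+1}$.
- Sibling stations are divided into pairs. Each pair is the acceptable set of *premium* PEVs of mass $\varepsilon$ and value $H=2e^7/\varepsilon$.

Downward induction on $\ell$ gives
$$\tfrac23N_{\ell+1}\le\gamma_\ell\le(1+\varepsilon)N_{\ell+1},\qquad \frac{G_\ell}{N_\ell}=\sum_{h\ge\ell}\frac{\gamma_h}{N_h}\le\frac{1+\varepsilon}K\le\frac13 .$$
Spreading all PEVs evenly over their acceptable stations shows the following.

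**(a)** For any set $Q$ of stations, the PEVs whose acceptable stations all lie in $Q$ have mass at most $|Q|/2$.

### B. The distribution of fees

Call the root *open*. Each open node picks one child uniformly at random. The stations at or below that child form the node's *pool*, and its other non-leaf children become open. The level of a pool is the level of its open node.

Pool stations post fee $0$. All other stations post a common, independently drawn fee $P\in[2/\varepsilon,H]$, with $\Pr(P\ge r)=2/(\varepsilon r)$ on that interval.

The fraction of stations in level-$\ell$ pools is deterministic and lies in $[3/(4m_\ell),1/m_\ell]$. In total, at most $n/K$ stations are pooled.

Within each pool, spread the groups internal to it evenly, and fill the remaining capacity with the open node's group. This leaves out mass $\varepsilon$ per open node, together with the premium PEVs. Hence:

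**(b)** All PEVs except a mass of at most $n\varepsilon$ can be placed at acceptable pool stations, with loads at most $1$.

For the benchmark, give each level-$\ell$ pool station a territory of mass $1/2$ from its open node's group, at fee $m_\ell-\eta$. This shows $M\ge Kn/3$ for small $\eta$.

We first analyze the limit $\eta=0$. In a *limit equilibrium*, PEVs choose optimally, $x_j\le1$ and $y_j\ge p_j$, and $y_j>p_j$ implies $x_j=1$.

### C. Welfare and profit in the limit

We claim that every station below an open level-$\ell$ node has $y_j\ge m_\ell$. Use downward induction on $\ell$. Stations outside the node's pool either lie below an open child or post $P>m_K$, so the claim holds for them.

Suppose a pool station has $y_j<m_\ell$. Then the node's whole group charges in the pool. For $\ell=K$ this is impossible, since $\gamma_K>1$.

For $\ell<K$, let $Q$ be the set of stations in this pool with $y_j>m_\ell$. They are full. Their users have values above $m_\ell$, so they accept only stations of this pool. As they choose optimally, they accept only stations of $Q$. By (a), $Q$ is empty. Thus all groups internal to the pool also charge there. The pool's load is then at least $N_{\ell+1}+\varepsilon$, which exceeds its capacity. This proves the claim.

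Groups at open nodes therefore obtain no surplus and pay no fees. The other groups have total value at most $(n/K)(1+\varepsilon)K\le2n$. The premium PEVs have total value $e^7n$. So welfare is at most $(2+e^7)n<1100n$.

With probability at least $1/2$, neither station of a given pair is pooled. The pair then earns at least $\varepsilon\,\mathbb E[P\mathbf 1_{\{P<H\}}]=14$ in expectation. Total expected profit is thus at least $7n/2$.

### D. Deviations in the limit

Let station $j$ always post a fee $r>0$.

If $r>m_K$, it can serve only premium PEVs, and only when its partner's full price is at least $r$. The partner cannot be full at such a price, so this requires $P\ge r$. The expected profit is at most $r\varepsilon\Pr(P\ge r)\le2$.

If $r\le m_K$, there are three cases.

1. *Station $j$ is not pooled.* Let $Q$ be the set of all pool stations with positive full price. They are full. Users of $Q\cup\{j\}$ accept no pool station outside $Q$. By (b), their mass is at most $|Q|+n\varepsilon$. Hence $x_j\le n\varepsilon$.
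2. *Station $j$ is in a level-$\ell$ pool with $m_\ell<r$.* Let $Q$ be the set of stations in that pool with full price at least $r$, which includes $j$. Users of $Q$ accept only stations of $Q$, so (a) gives $|Q|-1+x_j\le|Q|/2$. Every acceptable set has at least two stations, so $x_j>0$ would force $|Q|\ge2$. Hence $x_j=0$.
3. *Station $j$ is in a level-$\ell$ pool with $m_\ell\ge r$.* This has probability at most $\sum_{m_\ell\ge r}1/m_\ell\le2/r$, and $x_j\le1$.

The expected profit is therefore at most $2+m_Kn\varepsilon=3$.

### E. Passing to M/M/1 queues

Fees above $H$ sell nothing, so we may restrict fees, and hence full prices, to $[0,H]$. There are finitely many PEV groups. Thus any sequence of selection equilibria with $\eta\to0$ and convergent fees has a subsequence that converges to a limit equilibrium.

The bounds above hold for every limit equilibrium, and all payoffs are bounded. Apply Fatou's lemma, taking a convergent subsequence of deviation fees where needed. For all sufficiently small $\eta$, we obtain:

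- expected welfare is at most $1100n$;
- every fixed deviation earns at most $3.1$;
- total expected profit is at least $3.4n$.

For $\eta>0$ the loads are unique. The tree symmetries that preserve the pairs act transitively on the stations, so each station earns at least $3.4$. The distribution is therefore a coarse correlated equilibrium, and
$$W/M\le3300/K=O(1/\sqrt{\log n}).\qquad∎$$
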